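# The exact stability threshold of BAS-type iterations with delays for the absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The BAS and MBAS methods for $Ax-|x|=b$ differ only in the iterate whose absolute value they use. We let each component use any earlier iterate, with bounded delay, provided that no computed value is used more than $m$ times. For zero shift and nonsingular irreducible $A$, this class of iterations is governed by
$$\kappa_m=\inf_{2\le p<\infty}\ \inf_D\ m^{1/p}\|DA^{-1}D^{-1}\|_p ,$$
where $D$ is positive diagonal. If $\kappa_m<1$, all of these iterations converge globally. If $\kappa_m>1$, every solution without zero components is unstable for some periodic choice of delays. With a convolution operator in place of $A^{-1}$, the result extends to positive shifts and other stationary methods whose linear part is stable. For zero shift, $m=1$ and $m\ge n$ give the diagonally scaled spectral norm and $\rho(|A^{-1}|)$, respectively. The case $\kappa_m=1$ is left open, and we do not characterize convergence for one fixed choice of delays.

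**Keywords:** absolute value equation; MBAS iteration; asynchronous iteration; diagonal scaling; majorization

**Mathematics Subject Classification:** 65F10, 65H10, 93D09

## 1. Introduction

Consider the absolute value equation (AVE)
$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n}\text{ nonsingular},\quad b\in\mathbb R^n. \tag{1.1}$$
It is equivalent to the two-block system $Ax-y=b$, $y=|x|$. Splitting this system with a shift $\alpha\ge0$, for which $R=(\alpha I+A)^{-1}$ exists, gives
$$y^{(k)}=\frac{u^{(k)}+\alpha y^{(k-1)}}{1+\alpha},\qquad x^{(k+1)}=R(\alpha x^{(k)}+y^{(k)}+b). \tag{1.2}$$
The choice $u^{(k)}=|x^{(k-1)}|$ is the BAS method of Li and Wu [1]. The choice $u^{(k)}=|x^{(k)}|$ is the MBAS method of Li and Yong [2]. For $\alpha=0$, the latter is the Picard iteration.

Many related methods are known, including the SOR-like method [3] and the method of Ke [4]; see the survey [5]. Their convergence theorems give sufficient conditions, which usually descend from $\|A^{-1}\|_2<1$ [6] or $\rho(|A^{-1}|)<1$ [7]. Two questions arise. In what sense are these conditions necessary? Can a better splitting weaken them? A simple exact criterion for a single piecewise linear iteration is unlikely, since the analogous problem for saturated linear systems is undecidable [8].

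The passage from BAS to MBAS suggests asking for convergence that does not depend on which iterate supplies each component of $u^{(k)}$. This question has an exact answer. Suppose that the delays are bounded and that each computed value is used at most $m$ times. Theorem 2.5 gives a number $\kappa_m$ that separates global convergence for all such delays from instability for some of them, apart from boundary cases. Instability is proved at every solution without zero components. The two standard conditions, the first up to diagonal scaling, are the two ends of this scale. No stationary method of the form (2.1) below has a smaller $\kappa_m$ than the Picard iteration (Theorem 2.6).

The closest earlier results are of two kinds. Chazan and Miranker [9] proved that a linear iteration with matrix $B$ converges under all chaotic schedules exactly when $\rho(|B|)<1$; see also [10]. Restricted classes of schedules are harder, and Kozyakin [11] showed that some desynchronized systems admit no semialgebraic stability criterion. Our theorem also holds for linear iterations. To our knowledge, it is the first exact threshold for bounded reuse. In our model all rows read the same delayed vector, as they do in (1.2).

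In robust control, diagonally scaled norm conditions are known to be exact against all time-varying diagonal operators in the unit ball of one given $\ell_p$ norm [12–15]. Lemma 2.2 is the separation argument of that theory. Here the perturbations are only delays and no norm is given, so the obstructions for all exponents $p$ must be combined into one schedule. We do this with positive polynomials. The method borrows ideas from catalytic majorization [16, 17] and from the local-to-global principle in [18].

Section 2 contains the theorems and their proofs. Section 3 gives three examples, and Section 4 lists what remains open.

## 2. The MBAS method with delays

An *$m$-schedule* consists of maps $\sigma_1,\dots,\sigma_n:\{0,1,\dots\}\to\mathbb Z$ with two properties:

- $k-\tau\le\sigma_i(k)\le k$ for some finite $\tau$, which may depend on the schedule;
- each $\sigma_i$ takes every value at most $m$ times.

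The maps need not be monotone. The schedule is *periodic* if the delays $k-\sigma_i(k)$ are periodic in $k$.

**The MBAS method with delays:** Given an $m$-schedule and initial vectors $x^{(-\tau)},\dots,x^{(0)},y^{(-1)}$, compute (1.2) for $k=0,1,\dots$ with $u_i^{(k)}=|x_i^{(\sigma_i(k))}|$.

Both BAS and MBAS correspond to $1$-schedules. More generally, we treat every stationary method
$$w^{(k+1)}=Fw^{(k)}+E(u^{(k)}+b),\qquad x^{(k)}=Hw^{(k)},\qquad u_i^{(k)}=|x_i^{(\sigma_i(k))}|, \tag{2.1}$$
where $F,E,H$ are real matrices, $I-F$ is nonsingular and $H(I-F)^{-1}E=A^{-1}$. For (1.2), take $w^{(k)}=(x^{(k)},y^{(k-1)}+b)$ and
$$F=\begin{bmatrix}\alpha R&\frac{\alpha}{1+\alpha}R\\0&\frac{\alpha}{1+\alpha}I\end{bmatrix},\qquad E=\frac1{1+\alpha}\begin{bmatrix}R\\I\end{bmatrix},\qquad H=\begin{bmatrix}I&0\end{bmatrix}. \tag{2.2}$$
The methods of [3, 4] also have the form (2.1).

A solution $x^*$ of (1.1) has the stationary state $w^*=(I-F)^{-1}E(|x^*|+b)$. We call $x^*$ *unstable* if, for some $\varepsilon>0$, initial data arbitrarily close to the stationary values give $\sup_k\|w^{(k)}-w^*\|\ge\varepsilon$.

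A *signal* is a sequence $u=(u(k))_{k\in\mathbb Z}$ in $\mathbb R^n$. Its $i$th component sequence is $u_i$, and $\|u\|_p^p=\sum_{i,k}|u_i(k)|^p$. A *family* is a finite list of finitely supported signals, with repetitions allowed. When $\rho(F)<1$, put
$$G_j=HF^{j-1}E,\qquad (Gu)(k)=\sum_{j\ge1}G_ju(k-j),\qquad \widehat G(z)=\sum_{j\ge1}G_jz^j,\qquad \Gamma=\sum_{j\ge1}|G_j|.$$
The *classes* of $G$ are the index sets $J$ of the strongly connected components of the graph of $\Gamma$. We write $G[J]$ for the principal part of $G$ on $J$, and call $G$ *irreducible* if it has one class. Throughout, $D$ is a positive diagonal matrix. Define
$$\gamma_p(G)=\inf_D\|DGD^{-1}\|_p,\qquad \kappa_m(G)=\max_J\ \inf_{1\le p<\infty}m^{1/p}\gamma_p(G[J]). \tag{2.3}$$
We use the same notation for matrices. For $\alpha=0$ we have $(Gu)(k)=A^{-1}u(k-1)$, so $\kappa_m(G)=\kappa_m(A^{-1})$.

Two elementary bounds will be used:
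$$\|D\widehat G(1)[J]D^{-1}\|_p\le\|DG[J]D^{-1}\|_p,\qquad \kappa_m(G)\le\rho(\Gamma). \tag{2.4}$$
The first follows by applying $G[J]$ to long constant signals. For the second, let $\xi>0$ be a Perron vector of $\Gamma[J]$ and take $D=\operatorname{diag}(\xi)^{-1}$. Then $\|DG[J]D^{-1}\|_\infty=\rho(\Gamma[J])$. Now let $p\to\infty$ in the inequality $\|\cdot\|_p\le\|\cdot\|_1^{1/p}\|\cdot\|_\infty^{1-1/p}$.

We first recall three classical facts. Write $t_+=\max\{t,0\}$.

**Lemma 2.1.**

(a) [19, Theorem 56] *If a real polynomial $f$ is positive on $[0,\infty)$, then $(1+s)^Nf(s)$ has nonnegative coefficients for all large $N$.*

(b) [20, Part VI] *A real polynomial that is nonnegative on $[q,\infty)$ equals $f_0+(s-q)f_1$, where the polynomials $f_0,f_1$ are nonnegative on $\mathbb R$.*

(c) [21, Chapters 2 and 4] *Let $a,c\in\mathbb R^L$ have zero sums, and suppose that*
$$\sum_k(\pm a_k-t)_+\le\sum_k(\pm c_k-t)_+$$
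*for both signs and all $t\ge0$. Then $a=Tc$, where $T$ is a product of matrices $(1-\theta)I+\theta P$ with $0\le\theta\le1$ and $P$ a transposition. In particular, $a$ is a convex combination of rearrangements of $c$.*

For vectors with zero sums, the hypothesis of (c) is the usual criterion for majorization. In the next three lemmas, $F,E,H$ are arbitrary real matrices of compatible sizes with $\rho(F)<1$.

**Lemma 2.2.** *Let $G$ be irreducible, $1\le p<\infty$ and $0<\gamma<\gamma_p(G)$. Then some family $\mathcal U$ satisfies*
$$\sum_{u\in\mathcal U}\|(Gu)_i\|_p^p>\gamma^p\sum_{u\in\mathcal U}\|u_i\|_p^p,\qquad i=1,\dots,n. \tag{2.5}$$

*Proof.* As $\mathcal U$ varies, the vectors of differences between the two sides of (2.5) form a convex cone. Suppose that this cone misses the open positive orthant. By separation, there is a nonzero $d\ge0$ with
$$\sum_i d_i\|(Gu)_i\|_p^p\le\gamma^p\sum_i d_i\|u_i\|_p^p$$
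for all finitely supported $u$. If $d_j=0$, a unit impulse in component $j$ shows that $d_i=0$ whenever $\Gamma_{ij}>0$. Irreducibility would then give $d=0$. Hence $d>0$, and $D=\operatorname{diag}(d_i^{1/p})$ gives $\gamma_p(G)\le\gamma$, a contradiction. □

The next lemma is the main step. It merges the families for different exponents into a single family.

**Lemma 2.3.** *Let $q>1$ and $q^4<\kappa_m(G)$. Then there is a family $\mathcal U$, containing a nonzero signal, such that*
$$\sum_{u\in\mathcal U}\sum_k\big(q^2|u_i(k)|-t\big)_+\le m\sum_{u\in\mathcal U}\sum_k\big(|(Gu)_i(k)|-t\big)_+ \tag{2.6}$$
*for all $i$ and all $t\ge0$.*

*Proof.* We may work on a class attaining the maximum in (2.3) and extend the signals by zero. So assume that $G$ is irreducible.

To a finitely supported signal $u$ and an integer $K\ge0$, attach the vector of Laurent polynomials with components
$$P_i(s)=m\sum_{|k|\le K}s^{\lfloor\log_q|(Gu)_i(k)|\rfloor}-\sum_k s^{\lceil\log_q|u_i(k)|\rceil+2}. \tag{2.7}$$
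Zero entries are omitted from both sums. Let $\mathcal P$ be the set of finite sums of such vectors. Replacing $u$ by $qu$ multiplies (2.7) by $s$. Thus $\mathcal P$ is closed under addition and under multiplication by polynomials with nonnegative integer coefficients. Inequalities between vectors below are componentwise.

*Step 1: for each $s\ge q$, some $P\in\mathcal P$ has $P(s)>0$.* Write $s=q^p$, and apply Lemma 2.2 with $\gamma=q^4m^{-1/p}$. Summing (2.7) over the resulting family gives
$$P_i(q^p)\ge mq^{-p}\sum_u\sum_{|k|\le K}|(Gu)_i(k)|^p-q^{3p}\sum_u\|u_i\|_p^p .$$
This is positive for every $i$ when $K$ is large.

*Step 2: some $P^0\in\mathcal P$ is positive for all large $s$.* By (2.4), $\rho(\Gamma)>q^4$. Let $\xi>0$ be a Perron vector of $\Gamma$. For each $i$, define a signal $u^i$ by
$$u^i_l(-j)=\xi_l\operatorname{sign}\big((G_j)_{il}\big),\qquad 1\le j\le K,$$
and let it vanish at other times. For large $K$ we have $(Gu^i)_i(0)>q^4\xi_i$.

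Let $P^0$ be the sum of (2.7) over $u^1,\dots,u^n$. Some positive term of $P^0_i$ has exponent greater than $\log_q\xi_i+3$, while every negative term has exponent less than this number. So $P^0_i$ has a positive leading coefficient.

*Step 3: gluing.* Choose an integer $s_0\ge q$ such that $P^0>0$ on $[s_0,\infty)$. Step 1 and compactness give $P^1,\dots,P^r\in\mathcal P$ and a continuous partition of unity $\chi_1,\dots,\chi_r$ on $[q,s_0+2]$ with $\sum_j\chi_jP^j>0$ there. Approximate each $\chi_j$ uniformly by $h_j=g_j^2+\varepsilon$, where $g_j$ is a rational polynomial and $\varepsilon>0$ is rational. For a sufficiently close approximation, $\sum_{j\ge1}h_jP^j>0$ on the same interval. Put
$$h_0(s)=\Big(\frac{s}{s_0+1}\Big)^M,\qquad Q=\sum_{j=0}^rh_jP^j .$$
For large $M$ we have $Q>0$ on all of $[q,\infty)$:

- On $[q,s_0]$, the term $h_0P^0$ tends uniformly to zero.
- On $[s_0,s_0+2]$, both this term and the remaining sum are positive.
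- On $[s_0+2,\infty)$, we have $|\sum_{j\ge1}h_jP_i^j|\le Cs^CP_i^0$ for a constant $C$, and $h_0(s)>Cs^C$ throughout this interval once $M$ is large.

*Step 4: passing to coefficients.* Choose an integer $e\ge0$ such that every $s^eQ_i$ is a polynomial of degree at least one. For some $\eta>0$ we have $s^eQ_i\ge\eta(1+s-q)$ on $[q,\infty)$. Lemma 2.1(b), applied to the difference, gives
$$s^eQ_i=f_{i0}+(s-q)f_{i1},\qquad f_{i0},f_{i1}\ge\eta\ \text{ on }\mathbb R .$$
By Lemma 2.1(a), there is an $N$ such that multiplication by $(1+s)^N$ makes all coefficients of all $h_j$, $f_{i0}$ and $f_{i1}$ nonnegative. For the monomial $h_0$ this is automatic. Let $c$ be a positive common denominator of the coefficients of the $h_j$. Then
$$P=c(1+s)^Ns^eQ$$
is a nonzero element of $\mathcal P$. Each $P_i$ is a nonnegative combination of polynomials $s^j$ and $s^j(s-q)$.

For $t\ge0$, define a linear functional on Laurent polynomials by $\Lambda_t(s^j)=(q^j-t)_+$. It is nonnegative on each $s^j$, and
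$$\Lambda_t\big(s^j(s-q)\big)=(q^{j+1}-t)_+-(q^{j+1}-qt)_+\ge0 .$$
Hence $\Lambda_t(P_i)\ge0$. Let $\mathcal U$ be the family that produces $P$. In (2.7), outputs were rounded down or omitted, and inputs were rounded up. Therefore $\Lambda_t(P_i)\ge0$ implies (2.6). □

**Lemma 2.4.** *If $\kappa_m(G)>1$, then for some periodic $m$-schedule the linear recursion*
$$w(k+1)=Fw(k)+Ev(k),\qquad x(k)=Hw(k),\qquad v_i(k)=x_i(\sigma_i(k)) \tag{2.8}$$
*has an exponentially growing solution.*

*Proof.* Choose $q>1$ such that $q^4<\kappa_m(G)$ and $q$ is not an eigenvalue of $\widehat G(1)$. Take $\mathcal U$ from Lemma 2.3. List its members together with their negatives as $u^1,\dots,u^r$. For a large integer $\ell$, put
$$L=(r+1)\ell,\qquad \mathcal I=\{0,\dots,L-1\},\qquad U=\sum_{a=1}^ru^a(\cdot-a\ell).$$
The summands have disjoint supports in $\mathcal I$. Thus $U\ne0$ and $\sum_kU(k)=0$. Limits below are taken as $\ell\to\infty$.

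*Step 1: one block of a growing signal.* For a signal $V$ supported on $\mathcal I$, define $\widetilde V(k+jL)=q^jV(k)$ for $k\in\mathcal I$ and $j\in\mathbb Z$. Let $\mathcal GV$ be the restriction of $G\widetilde V$ to $\mathcal I$, extended by zero. Then
$$(\mathcal GV)(k)=\sum_{j\ge0}q^{-j}(GV)(k+jL)\quad(k\in\mathcal I),\qquad \|\mathcal GV-GV\|_1\le2\sum_{k\ge L}\|(GV)(k)\|_1 .$$
In particular, $\|\mathcal GU-GU\|_1\to0$. Since $GU$ has sum zero, the mean $\mu$ of $\mathcal GU$ over $\mathcal I$ satisfies $L\mu\to0$.

For $c\in\mathbb R^n$, the same estimate shows that the mean of $\mathcal G(c1_{\mathcal I})$ is $B_Lc$, where $B_L\to\widehat G(1)$. Put
$$c=(qI-B_L)^{-1}\mu,\qquad V=U+c1_{\mathcal I},\qquad Y=\mathcal GV,\qquad Y^0=Y-qc1_{\mathcal I}.$$
Then $Y^0$ has sum zero. Also $Lc\to0$, so $\|Y^0-GU\|_1\to0$.

*Step 2: majorization.* Up to an error tending to zero in $\ell_1$, the signal $GU$ is a sum of disjointly supported truncations of translates of the $Gu^a$. Consequently, for both signs and uniformly in $t\ge0$,
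$$\sum_k(\pm Y^0_i(k)-t)_+\longrightarrow\sum_{u\in\mathcal U}\sum_k(|(Gu)_i(k)|-t)_+ .$$
On the other hand,
$$\sum_k(\pm qU_i(k)-t)_+=\sum_{u\in\mathcal U}\sum_k(q|u_i(k)|-t)_+ .$$
Whenever the last sum is nonzero, it is smaller than the left side of (2.6) by at least $(q^2-q)\|U_i\|_\infty$. This margin is positive and independent of $t$ and $\ell$. We may therefore fix $\ell$ so large that
$$\sum_k(\pm qU_i(k)-t)_+\le m\sum_k(\pm Y_i^0(k)-t)_+\qquad\text{for all }i\text{ and }t\ge0 .$$

Apply Lemma 2.1(c) to $qU_i$, padded with zeros to length $mL$, and to $m$ copies of $Y_i^0$. Keeping the first $L$ entries shows that $qU_i$ is a convex combination of sequences $Y_i^0\circ\pi_i$, where $\pi_i:\mathcal I\to\mathcal I$ is at most $m$-to-one. After adding the constant $qc_i$, we obtain
$$qV_i=\mathbb E\,[Y_i\circ\pi_i] \tag{2.9}$$
for some probability distribution on tuples $\pi=(\pi_1,\dots,\pi_n)$.

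*Step 3: the schedule.* Using the tuple $\pi$ in block $j$ means setting
$$\sigma_i(jL+k)=(j-1)L+\pi_i(k),\qquad k\in\mathcal I. \tag{2.10}$$
Any sequence of tuples gives an $m$-schedule with delays less than $2L$. In (2.8), the state
$$Z_j=\big(w(jL),\,x((j-1)L),\dots,x(jL-1)\big)$$
then satisfies $Z_{j+1}=T_\pi Z_j$ for a matrix $T_\pi$. Put $\overline T=\mathbb E\,T_\pi$.

Let $Z$ be the state with $w(0)=\sum_{j\ge1}F^{j-1}E\widetilde V(-j)$ and with preceding block $q^{-1}Y$. By (2.9), the expected input in block $0$ is $V$. The next state is affine in this input, and the input $V$ leads to the state $qZ$. Hence $\overline TZ=qZ$. Moreover, $V\ne0$ because $U$ is nonzero with sum zero. So $Y\ne0$ by (2.9), and $Z\ne0$.

Since $\rho(\overline T)>1$, the sequence $\operatorname{tr}\overline T^N$ is unbounded. Each term is an average of traces of products of the matrices $T_\pi$. Some product therefore has a trace whose modulus exceeds its dimension, and hence has spectral radius greater than one. Repeating the corresponding blocks periodically proves the lemma. □

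We can now prove the main result.

**Theorem 2.5.** *Consider a method (2.1), and let $m\ge1$ be an integer.*

(i) *Suppose that $\rho(F)<1$ and $\kappa_m(G)<1$. Then (1.1) has a unique solution for every $b$. The iterates $x^{(k)}$ converge to it R-linearly for every $m$-schedule and all initial data.*

(ii) *Suppose that $\rho(F)>1$, or that $\rho(F)<1$ and $\kappa_m(G)>1$. Then, for every $b$, every solution of (1.1) without zero components is unstable for some periodic $m$-schedule.*

*Proof.* (i) Order the classes so that $G$ is block lower triangular. Then $A^{-1}=\widehat G(1)$ is block lower triangular as well. For each class $J$, choose $p$ and $D$ with $m^{1/p}\|DG[J]D^{-1}\|_p<1$. By (2.4) and the contraction principle, the equation $x=A^{-1}(|x|+b)$ can be solved uniquely, one class at a time. Call the solution $x^*$.

Put $e(k)=x^{(k)}-x^*$. Put $v(k)=u^{(k)}-|x^*|$ for $k\ge0$, and $v(k)=0$ for $k<0$. For $k\ge0$,
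$$e(k)=HF^k(w^{(0)}-w^*)+(Gv)(k),\qquad |v_i(k)|\le|e_i(\sigma_i(k))| .$$
Assume inductively that the errors in the classes before $J$ decay geometrically. Then $e_J=G[J]v_J+h$, where $h$ decays geometrically. For $r>1$, write
$$\|e_J\|_{r,K}=\Big(\sum_{k=0}^K\|r^kDe_J(k)\|_p^p\Big)^{1/p}.$$
The bounds on delay and reuse give
$$\|v_J\|_{r,K}\le r^\tau m^{1/p}\|e_J\|_{r,K}+C,$$
where $C$ accounts for the initial data. As $r\downarrow1$, the kernel $(r^jG_j)$ tends to $(G_j)$ in $\ell_1$. Thus, for $r$ close to one,
$$\|e_J\|_{r,K}\le\theta\|e_J\|_{r,K}+C',$$
with $\theta<1$ and $C'$ independent of $K$. Hence $e_J(k)=O(r^{-k})$, which completes the induction.

(ii) Let $S=\operatorname{diag}(\operatorname{sign}x^*)$. As long as the iterates have the signs of $x^*$, their errors satisfy (2.8) with $E$ replaced by $ES$. It suffices to find an unbounded solution of this linear recursion. Indeed, an arbitrarily small multiple of its initial data then produces an orbit of (2.1) that leaves a fixed neighborhood of $w^*$.

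If $\rho(F)<1$, such a solution is supplied by Lemma 2.4, because $\kappa_m(GS)=\kappa_m(G)$.

If $\rho(F)>1$, take a constant delay $d$. As $d\to\infty$, the function $\det(I-zF-z^{d+1}ESH)$ converges to $\det(I-zF)$ locally uniformly in $|z|<1$. By Hurwitz's theorem, it has a zero with $0<|z|<1$ for large $d$. This gives a solution $w(k)=z^{-k}w_0$, whose real or imaginary part is unbounded. □

The same proof gives the threshold for the linear recursion (2.8) with $\rho(F)<1$. All its solutions tend to zero for all $m$-schedules if $\kappa_m(G)<1$. Some solution diverges exponentially for some $m$-schedule if $\kappa_m(G)>1$.

We next evaluate the threshold. The Gaussian argument for (i) is classical; compare [22].

**Theorem 2.6.** *Consider a method (2.1) with $\rho(F)<1$.*

(i) *The exponents $p<2$ may be omitted in (2.3), and*
$$\kappa_1(G)=\gamma_2(G)=\inf_D\max_{|z|=1}\|D\widehat G(z)D^{-1}\|_2 .$$

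(ii) *$\kappa_m(G)\ge\kappa_m(A^{-1})$ for every $m$.*

(iii) *$\kappa_m(A^{-1})=\rho(|A^{-1}|)$ for $m\ge n$.*

*Proof.* (i) We first show that $\gamma_p(G)\ge\gamma_2(G)$ for irreducible $G$. Let $0<\gamma<\gamma_2(G)$, and take $\mathcal U$ from Lemma 2.2 with exponent $2$. Put
$$a_i=\Big(\sum_u\|u_i\|_2^2\Big)^{1/2},\qquad c_i=\Big(\sum_u\|(Gu)_i\|_2^2\Big)^{1/2},$$
so that $c_i>\gamma a_i$. Let $U=\sum_u\sum_{j=1}^Ng_{u,j}\,u(\cdot-j)$, where the $g_{u,j}$ are independent standard Gaussian variables. Each entry of $U$ and $GU$ is Gaussian. With $\omega_p=\mathbb E|g_{u,j}|^p$, computing the variances gives
$$N^{-1}\mathbb E\|U_i\|_p^p\to\omega_pa_i^p,\qquad N^{-1}\mathbb E\|(GU)_i\|_p^p\to\omega_pc_i^p\qquad(N\to\infty).$$
Hence, for every $D=\operatorname{diag}(d_i)$,
$$\|DGD^{-1}\|_p^p\sum_id_i^pa_i^p\ge\sum_id_i^pc_i^p>\gamma^p\sum_id_i^pa_i^p .$$
This proves the claim, and with it the first assertion.

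Diagonal scaling makes the off-diagonal blocks of a block triangular operator arbitrarily small. Thus $\gamma_2(G)=\max_J\gamma_2(G[J])=\kappa_1(G)$. The last formula follows from Parseval's identity.

(ii) Each class of $A^{-1}=\sum_jG_j$ lies in a class of $G$. Passing to a principal submatrix does not increase a $p$-norm, so (2.4) applies.

(iii) Let $B$ be a principal submatrix of $A^{-1}$. Then
$$\|DBD^{-1}\|_p\ge n^{-1/p}\|DBD^{-1}\|_\infty\ge n^{-1/p}\rho(|B|). \tag{2.11}$$
For $m\ge n$ this gives $\kappa_m(A^{-1})\ge\rho(|A^{-1}|)$. The reverse inequality is (2.4). □

For zero shift, the thresholds therefore form the scale
$$\inf_D\|DA^{-1}D^{-1}\|_2=\kappa_1\le\kappa_2\le\dots\le\kappa_n=\rho(|A^{-1}|).$$

**Corollary 2.7.** *For the method (1.2), the conditions $\rho(F)<1$ and $\kappa_1(G)<1$ hold together if and only if some $D$ satisfies*
$$|1+\zeta|\;\sigma_{\min}(DAD^{-1}+\zeta I)>1\qquad\text{for all }\zeta\in\mathbb C\text{ with }|\zeta-\alpha|\le\alpha. \tag{2.12}$$
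*In that case the method converges for every $1$-schedule, including those of BAS and MBAS.*

*Proof.* Put $\zeta=\alpha(1-z)$. Then $A+\zeta I=(\alpha I+A)(I-z\alpha R)$. This matrix is nonsingular for all $|z|\le1$ exactly when $\rho(F)<1$. In that case (2.2) gives
$$\widehat G(z)=z(1+\zeta)^{-1}(A+\zeta I)^{-1}.$$
Apply Theorem 2.6(i), and the maximum principle to $\widehat G(z)/z$. □

On the disc in (2.12) we have $|1+\zeta|\ge1$ and $\sigma_{\min}(A+\zeta I)\ge\|R\|_2^{-1}-\alpha$. So the hypothesis $(1+\alpha)\|R\|_2<1$ of [2, Theorem 2.2] implies (2.12) with $D=I$.

For $\alpha=0$ and $m=1$, instability can be strengthened to nonconvergence. There is also a consequence that involves no delays. Call $A'$ a *cover* of $A$ if it is obtained from some $I_L\otimes A$ by permuting the copies of each row among themselves.

**Corollary 2.8.** *If $\gamma_2(A^{-1})<1$, the ordinary Picard iteration converges for every cover of $A$ and every right-hand side. If $\gamma_2(A^{-1})>1$, then:*

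(i) *For each solution $x^*$ without zero components, there is a periodic $1$-schedule for which (1.2) with $\alpha=0$ fails to converge to $x^*$ from almost all initial data.*

(ii) *The AVE for some cover of $A$ has two distinct solutions for some right-hand side.*

*Proof.* The row permutation in a cover commutes with $I_L\otimes D$. So the inequality $\|DA^{-1}D^{-1}\|_2<1$ passes to covers, which proves the first assertion.

(i) Take the schedule (2.10) used in Theorem 2.5(ii). Since $m=1$, every $\pi_i$ is a permutation. The map
$$(x^{(jL-L)},\dots,x^{(jL)})\longmapsto(x^{(jL)},\dots,x^{(jL+L)})$$
is therefore piecewise affine with nonsingular pieces, so preimages of null sets are null. An orbit converging to $x^*$ eventually follows the linear error recursion. After some number of periods, its error lies in the proper subspace of data with decaying solutions. The initial data of such orbits thus lie in a countable union of null sets.

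(ii) Apply Lemma 2.3 with $m=1$ and $\alpha=0$. List all nonzero vectors $\pm u(k)$, $u\in\mathcal U$, as $U=(U(1),\dots,U(L))$, and put $\mathbf B=I_L\otimes A^{-1}$. By (2.6) and Lemma 2.1(c), $U=T\mathbf BU$. Here $T$ is a product of matrices $(1-\theta)I+\theta P$, and each $P$ exchanges two copies of one coordinate.

Since $P-I$ has rank one, $\det(I-T\mathbf B)$ is affine in each parameter $\theta$. It vanishes at a point of the parameter cube, so it is nonpositive at some vertex. At that vertex, $T$ is a permutation matrix $\Pi$. Hence $I-t\Pi\mathbf B$ is singular for some $t\in(0,1]$. The cover $A'=\Pi^T(I_L\otimes A)$ then has a real eigenvector $v$ with eigenvalue $t$.

The vectors $x_\pm=(t|v|\pm v)/2$ satisfy $x_+-x_-=v$ and $|x_+|-|x_-|=tv$. Therefore $A'x_+-|x_+|=A'x_--|x_-|$. □

The delays in Lemma 2.4 may be long. For zero shift, the same scaled norm decides stability up to an absolute constant even if each component only chooses between the BAS and MBAS updates. Let $K_G<1.783$ be the real Grothendieck constant.

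**Theorem 2.9.** *Let $\alpha=0$, and allow only schedules with $\sigma_i(k)\in\{k-1,k\}$. If $\gamma_2(A^{-1})<1/\sqrt2$, the iteration converges for all such schedules, all $b$ and all initial data. If $\gamma_2(A^{-1})>2K_G$, every solution without zero components is unstable for some periodic schedule of this kind.*

*Proof.* These are $2$-schedules, and $\kappa_2\le\sqrt2\,\gamma_2$. This proves the first assertion.

For the second, put $B=A^{-1}\operatorname{diag}(\operatorname{sign}x^*)$ and consider the linear error recursion with $e(-1)=0$. At even times $k$, let every component read $e(k-1)$. Then $e$ vanishes at all odd times. The choices at odd times give $e(2j+2)=B\Delta_je(2j)$, with arbitrary diagonal $0$–$1$ matrices $\Delta_j$. We are done if some product of the matrices $B\Delta$ has spectral radius greater than one.

Suppose that none does. The Berger–Wang theorem [23] states that the exponential growth rate of the norms of products from a finite set equals that of their spectral radii. Here this rate is at most one. Every diagonal sign matrix $\Sigma$ is a difference of two matrices $\Delta$. Hence, for $r>2$,
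$$N(x)=\sup_{k\ge0}\ \sup_{\Sigma_1,\dots,\Sigma_k}r^{-k}\|B\Sigma_k\cdots B\Sigma_1x\|_2$$
is a finite norm. It is invariant under sign changes, hence monotone, and $N(Bx)\le rN(x)$.

Krivine's form of Grothendieck's inequality [24, Theorem 1.f.14] now gives, for every finite list of vectors $v$,
$$N\Big(\big(\textstyle\sum_v|Bv|^2\big)^{1/2}\Big)\le K_G\,r\,N\Big(\big(\textstyle\sum_v|v|^2\big)^{1/2}\Big),$$
with componentwise operations. Let $0<\gamma<\gamma_2(B)$. Lemma 2.2, applied to a suitable class, supplies vectors with $(\sum_v|Bv|^2)^{1/2}\ge\gamma(\sum_v|v|^2)^{1/2}\ne0$. Thus $\gamma\le K_Gr$. It follows that $\gamma_2(A^{-1})=\gamma_2(B)\le2K_G$, a contradiction. □

## 3. Examples

The following examples are evaluated analytically.

**Example 1.** Let $A$ be a nonsingular M-matrix and $\alpha\ge0$. Then $R\ge0$ and $\rho(\alpha R)<1$, so $G_j\ge0$ and $\Gamma=A^{-1}$. By (2.4) and Theorem 2.6(ii),
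$$\kappa_m(G)=\rho(A^{-1})\qquad\text{for all }m\text{ and }\alpha .$$
All test matrices in [2] are M-matrices with row sums at least $2$. For them $\kappa_m\le1/2$, so (1.2) converges for every shift and all bounded delays.

**Example 2.** Let $\alpha=0$ and $A^{-1}=\nu n^{-1/2}W$, where $W$ is a Hadamard matrix and $\nu>0$. Interpolation between $p=2$ and $p=\infty$ gives $\gamma_p\le\nu n^{1/2-1/p}$ for $p\ge2$, and (2.11) gives equality. Hence
$$\kappa_m=\nu\sqrt{\min\{m,n\}} .$$
In particular, all $n$ thresholds can be distinct.

**Example 3.** Let $\alpha=0$, and let $A^{-1}$ be the Cauchy matrix with entries $\nu/(i-j+\frac12)$, where $\nu>0$. The exponents $2$ and $\infty$ give the quantities
$$\sqrt m\,\gamma_2\ge2\nu\sqrt m,\qquad \rho(|A^{-1}|)\ge\nu\log n,$$
as the diagonal entries and the absolute row sums show.

The kernel $1/(k+\frac12)$ differs by a summable sequence from the kernel $1/k$, $k\ne0$. The latter has $\ell_p$ operator norm $\pi\cot(\pi/2p)$ for $p\ge2$ [25]. Thus $\gamma_p\le C\nu p$ with an absolute constant $C$. Taking $p=\log m$ gives
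$$\kappa_m\le eC\nu\log m\qquad(m\ge8).$$
For large $m$ and much larger $n$, this is smaller than both endpoint quantities by an arbitrarily large factor. So the intermediate exponents in (2.3) are needed.

## 4. Conclusions

We have determined the stability threshold of BAS-type methods, and of all stationary methods (2.1) with a stable linear part, over the class of bounded delays with at most $m$ uses of each value. The two standard convergence conditions for the AVE, with diagonal scaling allowed, are sharp in the two extreme cases. In this sense of convergence, no shift or relaxation parameter improves on the Picard iteration.

The boundary cases $\kappa_m=1$ and $\rho(F)=1$ remain open. Our destabilizing schedules may deliver values out of order, and we do not know the exact threshold for order-preserving schedules or for a prescribed maximal delay. For the single schedule $\sigma_i(k)=k$, the conditions obtained here are only sufficient.

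## References

1. C. X. Li, S. L. Wu, Block-diagonal and anti-block-diagonal splitting iteration method for absolute value equation, In: *Simulation tools and techniques*, SIMUtools 2020, **369** (2021), 572–581.
2. C. X. Li, L. Q. Yong, Modified BAS iteration method for absolute value equation, *AIMS Math.*, **7** (2022), 606–616.
3. Y. F. Ke, C. F. Ma, SOR-like iteration method for solving absolute value equations, *Appl. Math. Comput.*, **311** (2017), 195–202.
4. Y. F. Ke, The new iteration algorithm for absolute value equation, *Appl. Math. Lett.*, **99** (2020), 105990.
5. M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, P. M. Pardalos, An overview of absolute value equations: From theory to solution methods and challenges, arXiv:2404.06319.
6. O. L. Mangasarian, R. R. Meyer, Absolute value equations, *Linear Algebra Appl.*, **419** (2006), 359–367.
7. J. Rohn, V. Hooshyarbakhsh, R. Farhadsefat, An iterative method for solving absolute value equations and sufficient conditions for unique solvability, *Optim. Lett.*, **8** (2014), 35–44.
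8. V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *J. Comput. System Sci.*, **62** (2001), 442–462.
9. D. Chazan, W. Miranker, Chaotic relaxation, *Linear Algebra Appl.*, **2** (1969), 199–222.
10. A. Frommer, D. B. Szyld, On asynchronous iterations, *J. Comput. Appl. Math.*, **123** (2000), 201–216.
11. V. S. Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems revisited, arXiv:1301.5409.
12. M. Khammash, J. B. Pearson, Performance robustness of discrete-time systems with structured uncertainty, *IEEE Trans. Automat. Control*, **36** (1991), 398–412.
13. A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *J. Math. Systems Estim. Control*, **3** (1993), 301–319.
14. J. S. Shamma, Robust stability with time-varying structured uncertainty, *IEEE Trans. Automat. Control*, **39** (1994), 714–724.
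15. P. M. Young, M. A. Dahleh, Robust $\ell_p$ stability and performance, *Systems Control Lett.*, **26** (1995), 305–312.
16. S. Turgut, Catalytic transformations for bipartite pure states, *J. Phys. A*, **40** (2007), 12185–12212.
17. G. Aubrun, I. Nechita, Catalytic majorization and $\ell_p$ norms, *Comm. Math. Phys.*, **278** (2008), 133–144.
18. M. Einsiedler, R. Mouat, S. Tuncel, When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?, *Monatsh. Math.*, **140** (2003), 267–283.
19. G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
20. G. Pólya, G. Szegő, *Problems and theorems in analysis II*, Springer, 1976.
21. A. W. Marshall, I. Olkin, B. C. Arnold, *Inequalities: Theory of majorization and its applications*, 2nd ed., Springer, 2011.
22. W. B. Johnson, L. Jones, Every $L_p$ operator is an $L_2$ operator, *Proc. Amer. Math. Soc.*, **72** (1978), 309–312.
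23. M. A. Berger, Y. Wang, Bounded semigroups of matrices, *Linear Algebra Appl.*, **166** (1992), 21–27.
24. J. Lindenstrauss, L. Tzafriri, *Classical Banach spaces II*, Springer, 1979.
25. R. Bañuelos, M. Kwaśnicki, On the $\ell^p$-norm of the discrete Hilbert transform, *Duke Math. J.*, **168** (2019), 471–504.
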